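# Relative Keys for Everyone: Monitoring a Whole Context at Once

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A relative key is a set of features that determines a prediction within a context of observed instances. An and Cao showed that if the context grows and issued features cannot be withdrawn, a deterministic algorithm monitoring one instance can be forced to use all $n$ features where one would do. We ask what happens when *every* instance of the context is monitored and the cost is the total length of the keys. The barrier then drops to about $\sqrt n$. For $m$ distinct instances over $n$ Boolean features, we give a deterministic, exponential-time monitor with competitive ratio $O(\sqrt{n\log n}+\log n\log m)$, and show that every deterministic monitor has ratio $\Omega(\sqrt{n/\log n})$.

We also determine how long the keys get when $n$ is unrestricted. For $1\le k\le m-2$, the worst-case number of keys longer than $k$ is $m\,e^{-\Theta(k^2/m)}+\Theta(m/k)$. A deterministic polynomial-time monitor attains this, and randomization cannot improve it. Finally, for conformity $\alpha<1$, the average length can be kept at $O(1/(1-\alpha))$, independently of $n$ and $m$.

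## 1 INTRODUCTION

A client of a prediction service often sees only the instances it submitted and the answers it received. An and Cao [2] proposed to explain predictions from this record alone. A *relative key* for an instance $x$ is a set of features such that every recorded instance agreeing with $x$ on them received the same prediction. As the record grows, keys have to be repaired. To keep explanations *coherent*, a repair may add features but may not remove any.

The online results of [2] concern one target, fixed in advance. For this task no deterministic algorithm has a competitive ratio below the number $n$ of features. A bank, however, owes an explanation to each applicant, and each applicant becomes part of the context of all the others. Running one deterministic monitor per applicant can repeat the worst case for many applicants at once.

**Example 1:** Take Boolean features $H_1,\dots,H_q,B_1,\dots,B_q$. First, $q$ denied applications $d_1,\dots,d_q$ arrive, where $d_i$ has a single 1, at $B_i$. Then $q$ approved applications arrive. The $j$-th has 1 at every $B_i$ and at $H_j,\dots,H_q$, and 0 elsewhere. Suppose that each broken key is repaired with the first feature that works. Then every $d_i$ ends with the key $\{H_1,\dots,H_q\}$, although $\{H_q\}$ explains all $2q$ decisions. □

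This raises our question: *what does it cost to keep a coherent key for everyone in the context?*

**Protecting keys together.** One might expect many targets to be as hard as one. But all keys face the same future instances, and they can be chosen so that no instance breaks many of them.

**Example 2:** In Example 1, put $B_1$ into the keys of both $d_1$ and $d_2$. Since they differ on $B_1$, no future instance can agree with both keys. Now split the $d_i$ into groups of size $\sqrt q$ and treat every pair within a group in this way. This costs fewer than $\sqrt q$ features per key, and each later arrival breaks at most $\sqrt q$ keys. The total length of these keys falls from $q^2$ to $O(q^{3/2})$. □

**Contributions.** We study streams of $m$ distinct instances, labeled by an arbitrary model.

- We formulate the problem of monitoring all instances (Section 3).
- For Boolean features and $m\le 2^{\sqrt{n/\log n}}$, we locate its deterministic competitive ratio between $\Omega(\sqrt{n/\log n})$ and $O(\sqrt{n\log n})$. The upper bound takes exponential time; a randomized version takes polynomial time and withstands adaptive streams (Section 4).
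- For unrestricted $n$, we determine the deterministic ratio, $\Theta(\sqrt m)$, and the worst-case tail of the key lengths. Keeping all but $\sqrt m$ keys short requires length $\Theta(\sqrt m)$ in batch, but $\Theta(\sqrt{m\log m})$ online (Section 5).
- We maintain $\alpha$-conformant keys of average length $O(1/(1-\alpha))$. For $7/8\le\alpha<1$ this order is optimal, even in batch (Section 6).

## 2 PRELIMINARY AND RELATED RESEARCH

**Keys.** Instances lie in a finite product space $\mathcal X$ with $n\ge2$ features, and $M$ is an arbitrary model on $\mathcal X$. We write $\Delta(x,y)$ for the set of features on which $x$ and $y$ differ, and $\log$ for $\log_2$.

Let $I$ be a context containing $x$, and let $E$ be a set of features. A *violator* of $E$ for $x$ is an instance $y\in I$ with $M(y)\ne M(x)$ and $\Delta(x,y)\cap E=\emptyset$. The set $E$ is a *key* for $x$ if it has no violator. It is an *$\alpha$-conformant key* if it has at most $(1-\alpha)|I|$ violators. The *greedy rule*, used by algorithm SRK of [2], adds a feature that removes the most violators.

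**Prior work.** Two lines of research are closest to ours.

*(a) One target, online.* Monitoring one key is online set cover, with features as sets. Besides the deterministic lower bound $n$, An and Cao give a randomized ratio $O(\log m\log n)$. They also give a deterministic ratio $O(\log u\log n)$ when a universe of $u$ possible instances is known [2, Theorems 4–6]. The latter is vacuous when the universe is all of $\{0,1\}^n$. The underlying techniques are those of Alon et al. [1] and Korman [9].

Levin [11] recently showed that the product of logarithms is nearly optimal for randomized online set cover. Doron-Arad and Naor [7] proved a randomized lower bound that reads $\tilde\Omega(\sqrt n)$ in our notation, for unrestricted stream length. These results treat a single covering problem. We have $m$ of them, driven by one stream.

*(b) All targets, offline.* When all predictions differ, keys are *witness sets*, also called teaching sets. Kushilevitz, Linial, Rabinovich and Saks [10] proved that smallest witness sets of $m$ binary vectors have average size $O(\sqrt m)$, and that projective planes attain this order. They assume that the whole family is known. We extend their bound to keys built online that never shrink, and show that the tail of the lengths must then change. We know of no earlier study of this setting.

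**Borrowed techniques.** Section 4 uses the weight doubling and derandomization of [1]. Its new ingredient is a potential that multiplies over all targets. The link between adaptive adversaries and determinism is due to Ben-David et al. [4].

Section 5 separates small groups of vectors in the spirit of Bondy [5] and of [10]. It also uses the counting behind Corrádi's lemma (see [8]) and the usual charging for greedy set cover [6]. Its lower bound combines the finite geometry of [10] with nested halving, a standard device for online lower bounds [3, 9].

## 3 MONITORING EVERY INSTANCE

### 3.1 The Problem

A *monitor* is an online algorithm for the following task.

| | |
|---|---|
| **Input** | Distinct instances $x_1,x_2,\dots$ with their predictions, and a bound $\alpha\in(0,1]$. |
| **Output** | After $x_t$, an $\alpha$-conformant key $E_t(x)$ relative to $I_t=\{x_1,\dots,x_t\}$, for every $x\in I_t$. |
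| **Objective** | Minimize $\sum_{x\in I_t}\lvert E_t(x)\rvert$. |
| **Constraint** | Coherence: $E_t(x)\subseteq E_{t+1}(x)$. |

The length of the stream is not known in advance. A repeated instance keeps its key and is counted once. If it were counted with multiplicity, one heavily repeated instance would bring back the single-target problem. Unless stated otherwise, $\alpha=1$.

Let $\mathrm{opt}_m(x)$ be the size of a smallest key for $x$ relative to $I_m$, and let $\mathrm{OPT}_m=\sum_{x\in I_m}\mathrm{opt}_m(x)$. A monitor is *$c$-competitive* if its total length is at most $c\cdot\mathrm{OPT}_m$ whenever $I_m$ contains two different predictions. In that case $\mathrm{opt}_m(x)\ge1$ for every $x$.

### 3.2 The Bounds

**Theorem 1:** *(1) There is a deterministic monitor with competitive ratio $O(\sqrt{\log|\mathcal X|\,\log n}+\log n\log m)$. For Boolean features this is $O(\sqrt{n\log n}+\log n\log m)$. Its running time is exponential.*

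*(2) There is a deterministic polynomial-time monitor with ratio $O(\sqrt m)$.*

*(3) Every deterministic monitor has ratio $\Omega(\sqrt{n/\log n})$, already on streams of $O(n\log n)$ Boolean instances. If $n$ is unrestricted, its ratio on streams of at most $m$ instances is $\Omega(\sqrt m)$.* □

A total says little about individuals. Let $\mathrm{Long}_m(k)$ be the number of $x\in I_m$ with $|E_m(x)|>k$.

**Theorem 2:** *There is an absolute constant $C$ with the following properties.*

*(1) One deterministic polynomial-time monitor guarantees, on every stream and for all $m,k\ge1$, average length at most $C\sqrt m$ and*
$$\mathrm{Long}_m(k)\le C\left(m\,e^{-k^2/(Cm)}+m/k\right).$$

*(2) Let $1\le k\le m-2$ be integers. For every randomized monitor there is a fixed stream of $m$ instances, with $O(m)$ Boolean features and two predictions, on which*
$$\mathbb E\,\mathrm{Long}_m(k)\ge C^{-1}\left(m\,e^{-Ck^2/m}+m/k\right).\qquad\square$$

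**Corollary 3:** *Fix $\gamma\in(0,1/2]$ and leave $n$ unrestricted. The least $k$ for which one can guarantee at most $m^{1-\gamma}$ keys longer than $k$ is $\Theta(\sqrt m)$ in batch, and $\Theta(\sqrt{m\log m})$ for monitors.* □

**Theorem 4:** *Let $\alpha=1-\varepsilon<1$.*

*(1) A deterministic polynomial-time monitor keeps the average length of its $\alpha$-conformant keys at $O(1/\varepsilon)$ at all times.*

*(2) If $\varepsilon\le1/8$, there are arbitrarily large Boolean contexts whose smallest $\alpha$-conformant keys have average length at least $1/(48\varepsilon)$.* □

## 4 COMPETITIVE MONITORS

### 4.1 A Deterministic Algorithm

The monitor PRK keeps a fractional key for each instance and rounds it. Deterministic rounding cannot protect one key against every possible instance. PRK ensures instead that each possible instance defeats the rounding of only a few keys.

Put
$$\Lambda=\ln|\mathcal X|+2,\qquad \lambda=\lceil\log n\rceil,\qquad K=\sqrt{\Lambda/\lambda},\qquad K_i=\lceil K+2\ln i\rceil .$$
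Instance $x_i$ has feature weights $w_i$, a set $P_i$ of *rounded* features and a set $Q_i$ of *patches*. Its key is $P_i\cup Q_i$. For every $z\in\mathcal X$, define
$$Z_i(z)=\mathbf 1\big[P_i\cap\Delta(x_i,z)=\emptyset\big]\cdot\exp\big(K_i\,w_i(\Delta(x_i,z))\big).$$
Once the algorithm *freezes* $Z_i(z)$, that value never changes again. The potential at time $t$ is
$$\Phi=\sum_{z\in\mathcal X}\ \prod_{i\le t}\left(1+\frac{Z_i(z)}{i^2}\right).$$

**ALGORITHM 1: PRK**

```
On the arrival of x_t:
1  w_t ← 0;  P_t ← ∅;  Q_t ← ∅
2  Raise(t, δ), where δ(f) = 1/n for every feature f
3  for each j < t with M(x_j) ≠ M(x_t):  Serve(j, x_t);  Serve(t, x_j)

Serve(i, z):
4  S ← Δ(x_i, z)
5  while w_i(S) < 1:  Raise(i, δ), where δ = w_i on S and 0 elsewhere
6  if P_i ∩ S = ∅:  add a feature of S to Q_i          // a patch due to z
7  freeze Z_i(z)

Raise(i, δ):
8  w_i ← w_i + δ
9  add to P_i a set of at most K_i features that minimizes Φ
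```

Line 6 makes the keys valid, and no feature is ever removed.

**Lemma 5:** *At all times $\Phi\le e^\Lambda$. Hence at most $\Lambda/K$ patches are ever due to any one instance.* □

**Proof:** Every call of Raise has $\sum_f\delta(f)\le1$. Suppose that line 9 instead made $K_i$ independent draws, each giving feature $f$ with probability $\delta(f)$ and nothing with the remaining probability. For an unfrozen $Z_i(z)$ and $S=\Delta(x_i,z)$, the expected new value would be
$$Z_i(z)\,(1-\delta(S))^{K_i}\,e^{K_i\delta(S)}\le Z_i(z).$$
For fixed $i$, the potential is affine in the values $Z_i(z)$, with nonnegative coefficients. So some outcome does not increase $\Phi$, and neither does the minimizer.

Initially $\Phi=|\mathcal X|$, and line 1 multiplies it by $1+t^{-2}$. Since $\prod_t(1+t^{-2})<e^2$, we get $\Phi\le e^\Lambda$.

When $x_i$ gets a patch due to $z$, we have $P_i\cap S=\emptyset$ and $w_i(S)\ge1$. The $i$-th factor in the term of $z$ is then frozen at a value of at least $e^{K_i}/i^2\ge e^K$. All factors are at least 1, and each pair $(i,z)$ is served at most once. Thus $p$ patches due to $z$ imply $e^{pK}\le\Phi\le e^\Lambda$. □

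**Proof of Theorem 1(1):** Fix a smallest key for $x_i$ relative to $I_m$. It meets every set $S$ served for $x_i$ so far. So each call of Raise in line 5 doubles the weight of one of its features, and that weight is below 1. Weights start at $1/n$, so this happens at most $\lambda$ times per feature. Therefore
$$|P_i|\le K_i\big(1+\lambda\,\mathrm{opt}_m(x_i)\big)\le2\lambda K_m\,\mathrm{opt}_m(x_i).$$
Patches are due only to instances of the stream. By Lemma 5 there are at most $m\Lambda/K\le(\Lambda/K)\,\mathrm{OPT}_m$ of them. The ratio is therefore at most
$$2\lambda K_m+\Lambda/K\le3\sqrt{\Lambda\lambda}+2\lambda(1+2\ln m).\qquad\square$$

**Remark.** Only line 9 is expensive. Replacing it by the random draws gives a polynomial-time monitor that never evaluates $\Phi$. Then $\Phi/\prod_{i\le t}(1+i^{-2})$ is a nonnegative supermartingale, even if each instance is chosen after seeing all current keys. By the maximal inequality, with probability at least $1-\eta$ we have $\Phi\le e^\Lambda/\eta$ at all times. On that event the ratio above increases by at most $\ln(1/\eta)/K$.

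### 4.2 A Lower Bound

**Proof of Theorem 1(3):** Fix integers $2\le B\le L$. There are $N=6LB$ *tag* features and a set $H$ of *hidden* features. The model approves an instance if it has at least two 1s among the tags.

The adversary first presents the denied instances $e_1,\dots,e_N$, where $e_i$ has a single 1, at tag $i$. Call $e_i$ *short* if its key has at most $L$ features. While at least $N/2$ of them are short, the adversary plays the following round.

Form a graph on the short instances, joining two of them if the key of one contains the tag of the other. Its average degree is at most $2L$. By Turán's theorem it has an independent set $U$ of size $B$, since $(N/2)/(2L+1)\ge B$. Present the approved instance $y$ that

- is 1 on the tags of $U$ and 0 on all other tags;
- is 0 on the hidden features used by the keys of $U$, and 1 on all other hidden features.

Then $y$ violates the keys of all members of $U$. In particular $y$ is new, and each of these keys must grow.

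An instance can belong to $U$ at most $L+1$ times, so there are at most $N(L+1)/B\le12L^2$ rounds. If there is none, present the all-ones instance. At the end, the monitor's total length is at least $NL/2=3L^2B$.

Each approved instance has a key consisting of two tags, and has at most $LB$ zeros in $H$. Let $h$ be the size of a smallest subset of $H$ on which every approved instance has a 1. This subset is a key for every $e_i$, so
$$\mathrm{OPT}\le24L^2+6LB\,h.$$

*Bound in $m$.* Take $B=L$ and $|H|=12L^4+1$. Then $h=1$, the ratio is at least $L/10$, and the stream has at most $18L^2$ instances.

*Bound in $n$.* Take $L=B\lceil\log B\rceil$ and $|H|=2LB$. Every approved instance is 1 on at least half of $H$. So in any nonempty set of approved instances, some hidden feature is 1 on at least half of them. This gives $h\le1+\log(12L^2)=O(\log B)$, whence $\mathrm{OPT}=O(L^2)$ and the ratio is $\Omega(B)$.

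The construction uses $8B^2\lceil\log B\rceil$ features and $O(L^2)$ instances. Choose $B$ as large as $n$ permits, and set any unused features to 0. Then $B=\Theta(\sqrt{n/\log n})$ and $L^2=O(n\log n)$. □

## 5 THE LENGTH OF COHERENT KEYS

We first bound the keys issued on arrival (Section 5.1), then the repairs (Section 5.2), and then prove the matching lower bound (Section 5.3).

### 5.1 Greedy Keys

Call a set $R$ of instances *$s$-flat for $x$* if no feature distinguishes $x$ from more than $s$ members of $R$.

**Lemma 6:** *Let $|I|\le m$, let $y_1,\dots,y_b$ be distinct instances, and let $R_i\subseteq I$ be $s$-flat for $y_i$. Then $\sum_i|R_i|\le m+b\sqrt{2sm}$.* □

**Proof:** For $i\ne j$, pick a feature on which $y_i$ and $y_j$ differ. Every member of $R_i\cap R_j$ differs there from $y_i$ or from $y_j$, so $|R_i\cap R_j|\le2s$.

Let $\sigma=\sum_i|R_i|$, and let $d(z)$ count the sets $R_i$ containing $z$. By Cauchy–Schwarz,
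$$\sigma^2/m\le\sum_zd(z)^2\le\sigma+2sb^2.$$
If $\sigma\ge m$, this gives $(\sigma-m)^2\le\sigma(\sigma-m)\le2smb^2$. □

**Lemma 7:** *Let $|I|=m$. For each $x\in I$, let $G(x)$ be the length of the greedy key for $x$ relative to some subset of $I$, which may depend on $x$. Then $\sum_x\max\{0,\,G(x)-3\sqrt m\}\le m$.* □

**Proof:** Let $R_s(x)$ be the set of violators left just before the first greedy step that removes at most $s$ of them; it is empty if there is no such step. This set is $s$-flat for $x$.

If a step removes $g$ violators, charge each of them $1/g=\sum_{s\ge g}\frac1{s(s+1)}$. Each of them lies in $R_s(x)$ for all $s\ge g$, so
$$G(x)\le\sum_{s\ge1}\frac{|R_s(x)|}{s(s+1)}.$$
By Lemma 6, the greedy keys of any $b$ instances have total length at most
$$m+b\sqrt{2m}\,\sum_{s\ge1}\frac1{\sqrt s\,(s+1)}\le m+3b\sqrt m.$$
Here we used $\frac1{\sqrt s(s+1)}\le\frac2{\sqrt s}-\frac2{\sqrt{s+1}}$. Apply this to the instances with $G(x)>3\sqrt m$. □

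### 5.2 A Ladder of Groups

When $x$ *joins* a group, then for each $x'$ admitted to that group earlier, one feature of $\Delta(x,x')$ is added to the keys of both. An arrival *hits* $x$ if it is a violator of the current key of $x$. As in Example 2, **an arrival hits at most one member of each group**.

Fixed groups control the average, but let the same few instances be hit again and again. The monitor LRK therefore moves frequently hit instances up a ladder, where they are regrouped with one another.

For $T=1,2,4,\dots$, *epoch $T$* consists of the times $t$ with $T/2<t\le T$. In this epoch, let $J$ be the least positive integer with $4^J\ge\sqrt T$. For $1\le j\le J$, put
$$r_j=\min\{j,\ J+1-j\},\qquad g_j=\left\lceil2\sqrt{T/r_j}\right\rceil\le3\sqrt{T/r_j}.$$
An instance entering level $j\le J$ joins the newest group of that level. If there is none, or that group has already admitted $g_j$ instances, it starts a new group. Level $J+1$ is a single group of unlimited capacity.

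**ALGORITHM 2: LRK**

```
At the start of an epoch:
1  discard all groups and counters, but keep the keys
2  let every present instance enter level 1

On the arrival of x_t:
3  for each x hit by x_t:  add a feature of Δ(x, x_t) to the key of x
4  for each x on a level j ≤ J that has been hit g_j times on that level:
       x enters level j+1
5  give x_t its greedy key relative to I_t, and let it enter level 1
```

LRK is deterministic and coherent, keeps all keys valid, and runs in polynomial time. Let $a_T(x)$ count the features that $x$ receives in epoch $T$ from joins and from hits on levels $1,\dots,J$.

**Lemma 8:** *For every $a\ge0$, at most $11\,T\,e^{-a^2/(676T)}$ instances have $a_T(x)>a$.* □

**Proof sketch:** The rate of promotion from a level is bounded by its number of groups divided by $g_j$. Summing over time once per level produces a factorial, which cancels the product of the $r_j$. So the populations of the levels decay geometrically, while reaching level $j$ costs only $O(\sqrt{Tj})$. The groups grow again near the top so that only $2\sqrt T$ instances reach level $J+1$. The full proof is in Appendix A. □

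**Proof of Theorem 2(1) and Theorem 1(2):** At time $m$, the epochs begun so far are $T_i=T_0/2^i$, where $T_0<2m$. Put $a(x)=\sum_ia_{T_i}(x)$. If $a(x)>a$, then $a_{T_i}(x)>\frac a4(\frac34)^i$ for some $i$. By Lemma 8, the number of such $x$ is at most
$$\sum_i11\,T_i\exp\left(-\frac{a^2(9/8)^i}{16\cdot676\,T_0}\right)\le44\,m\,e^{-a^2/(C_0m)},\qquad C_0=32\cdot676.\tag{1}$$

Let $b(x)$ be the number of hits on $x$ at top levels, plus the amount by which its initial key exceeds $3\sqrt m$. Each arrival causes at most one top-level hit. Together with Lemma 7, this gives $\sum_xb(x)\le2m$. Moreover,
$$|E_m(x)|\le3\sqrt m+a(x)+b(x).$$

For $k\ge12\sqrt m$, a key longer than $k$ has $a(x)>k/4$ or $b(x)>k/2$. Hence
$$\mathrm{Long}_m(k)\le44\,m\,e^{-k^2/(16C_0m)}+4m/k.$$
For smaller $k$ the right side exceeds $m$, so the bound holds trivially.

Integrating (1) over $a$ gives $\sum_xa(x)=O(m^{3/2})$. So the average length is $O(\sqrt m)$. Since $\mathrm{OPT}_m\ge m$, the competitive ratio is $O(\sqrt m)$. □

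### 5.3 The Tail Is Unavoidable

**Proof of Theorem 2(2):** The model approves the Boolean vectors with at least two 1s. We force each of the two terms separately; the larger is at least half their sum. A shorter stream can be padded to length $m$ with unit vectors on fresh features, since keys cannot shrink.

*The term $m/k$.* Present $\lfloor m/(k+2)\rfloor\ge m/(6k)$ unit vectors. With each, present the $k+1$ vectors obtained by switching on one of $k+1$ further features. Every key for such a unit vector contains all these features.

*The Gaussian term.* Put $\ell=\lceil128k^2/m\rceil$. It suffices to force $m\,8^{-\ell}/16$ keys longer than $k$ in expectation. If $m<8^{\ell+1}$, this number is below 1 and the previous stream suffices.

Otherwise $\xi=\sqrt{m/(2\ell)}\ge2^{\ell+1}$. By Bertrand's postulate there is a prime $q$ with $\xi/2<q\le\xi$. Then
$$q>2^\ell\qquad\text{and}\qquad q\ell>\sqrt{m\ell/8}\ge4k.$$
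Let $s$ be the largest power of 2 not exceeding $q$. Take a set $V_1$ of $qs$ features, and let $V_{r+1}$ be a uniformly random half of $V_r$ for $r<\ell$. Then $|V_r|=qs_r$, where $s_r=s\,2^{1-r}\in[2,q]$.

The stream begins with the unit vectors $e_i$ for $i\in V_1$, and continues with phases $r=1,\dots,\ell$. In phase $r$, identify $V_r$ with $\{0,\dots,s_r-1\}\times\mathbb F_q$ by a rule depending only on $V_r$. Present the indicator vectors of the $q^2$ lines
$$\{(u,\ cu+d):0\le u<s_r\},\qquad c,d\in\mathbb F_q.$$
All these instances are distinct, and there are at most $qs+\ell q^2\le2\ell q^2\le m$ of them in total.

A point $i\in V_r$ lies on $q$ lines of phase $r$, which are disjoint apart from $i$. For such a line, the difference set with $e_i$ is the line without $i$. Therefore:

> (∗) At the end of phase $r$, the key of $e_i$ contains at least $q$ features of $V_r\setminus\{i\}$.

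Fix $i$ and condition on $i\in V_\ell$. Given everything up to the end of phase $r$, including the monitor's coins, $V_{r+1}$ is a uniformly random half of $V_r$ containing $i$. So each other member of $V_r$ survives with probability at most $1/2$.

Consider only the first $k$ features that enter the key of $e_i$. Let $D_r$ be the number of them added in phase $r$, counting earlier additions in $D_1$. Let $Y_r$ be the number of them that have been added by the end of phase $r$ and lie in $V_r\setminus\{i\}$. Then
$$Y_1\le D_1,\qquad\mathbb EY_{r+1}\le\tfrac12\,\mathbb EY_r+\mathbb ED_{r+1}.$$
Summing gives $\mathbb E\sum_rY_r\le2\,\mathbb E\sum_rD_r\le2k$.

If the final key has at most $k$ features, then (∗) gives $\sum_rY_r\ge q\ell\ge4k$. By Markov's inequality, this has conditional probability at most $1/2$. Summing over $i$, the expected number of keys longer than $k$ is at least
$$\frac{|V_\ell|}2=qs\,2^{-\ell}>\frac{q^2}{2^{\ell+1}}>\frac m{16\,\ell\,2^\ell}\ge\frac{m\,8^{-\ell}}{16}.$$
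The stream does not depend on the monitor's coins, so some fixed choice of $V_1,\dots,V_\ell$ attains this expectation. □

**Proof of Corollary 3:** For monitors, both bounds follow from Theorem 2. In batch, Lemma 7 leaves at most $\sqrt m/3$ greedy keys longer than $6\sqrt m$. Conversely, a single phase of the construction above, with $q=\Theta(\sqrt m)$, gives $\Omega(m)$ instances that need $q$ features by (∗). □

**Remark.** The factor $\sqrt{\log m}$ arises only when coherence and ignorance of the future are combined. An algorithm that knows the stream can issue the final batch keys at once. An algorithm that may withdraw features can recompute them after each arrival.

## 6 RELAXED CONFORMITY

For $\alpha=1-\varepsilon<1$, a single level of groups suffices.

**Algorithm.** Use the epochs of Section 5.2, with groups of capacity $\lceil1/\varepsilon\rceil$ that are rebuilt at the start of each epoch. A new instance starts with the empty key and joins the newest group, or starts a new one if that is full. After each arrival in epoch $T$, apply the greedy rule to each key until it has at most $D=\varepsilon T/2$ violators. Since $D\le\varepsilon t$, all keys are $\alpha$-conformant.

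**Proof sketch of Theorem 4:** The groups limit the number of hits in an epoch to $O(\varepsilon T^2)$ once $T\ge1/\varepsilon$. By Lemma 6, all but $8/\varepsilon$ instances remove $\Omega(\varepsilon^2T)$ violators with every greedy step. So an epoch costs $O(T/\varepsilon)$ features. The lower bound uses points and hyperplanes over a field of order about $1/\varepsilon$. The full proof is in Appendix A. □

## 7 CONCLUSION

A deterministic monitor cannot protect one key against every future instance, but it can ensure that each future instance harms few keys. For Boolean features and $m\le2^{\sqrt{n/\log n}}$, this lowers the competitive ratio from $n$ for one target to about $\sqrt n$ for the whole context. For unrestricted $n$, coherent online keys match the batch order $\sqrt m$ on average, and pay with a Gaussian tail.

Two questions remain open. Our bounds in terms of $n$ differ by a factor of $\log n$ in the range above. We also do not know whether a ratio near $\sqrt n$ can be achieved by a monitor that is both deterministic and polynomial-time.

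## REFERENCES

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM J. Comput.*, 39(2), 2009.

[2] S. An and Y. Cao. Relative keys: Putting feature explanation into context. In *SIGMOD*, 2024. Theorem numbers refer to the full version.

[3] Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *J. Algorithms*, 18(2), 1995.

[4] S. Ben-David, A. Borodin, R. Karp, G. Tardos, and A. Wigderson. On the power of randomization in on-line algorithms. *Algorithmica*, 11, 1994.

[5] J. A. Bondy. Induced subsets. *J. Combin. Theory Ser. B*, 12:201–202, 1972.

[6] V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 4(3), 1979.

[7] I. Doron-Arad and J. Naor. A tight $\tilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183, 2026.

[8] S. Jukna. *Extremal Combinatorics*. Springer, 2001.

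[9] S. Korman. On the use of randomization in the online set cover problem. Master's thesis, Weizmann Institute of Science, 2004.

[10] E. Kushilevitz, N. Linial, Y. Rabinovich, and M. Saks. Witness sets for families of binary vectors. *J. Combin. Theory Ser. A*, 73:376–380, 1996.

[11] R. Levin. An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.20610, 2026.

## APPENDIX A: PROOFS

### Proof of Lemma 8

**Populations.** Let $N_j(u)$ be the number of instances admitted to level $j$ after $u\le T$ arrivals of the epoch. Then $N_1(u)\le T$.

Arrival $v+1$ hits at most $\lceil N_j(v)/g_j\rceil$ instances on level $j\le J$, and a promotion requires $g_j$ hits. Using $g_j^2\ge4T/r_j$ and $g_j\le3\sqrt T$, we get
$$N_{j+1}(u)\le\sum_{v<u}\frac{N_j(v)+g_j}{g_j^2}\le\frac{r_j}{4T}\sum_{v<u}\left(N_j(v)+3\sqrt T\right).$$
Since $\sum_{0\le v<u}v^d/d!\le u^{d+1}/(d+1)!$, induction on $j$ gives, for $0\le j\le J$,
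$$N_{j+1}(u)\le T\,\frac{r_1\cdots r_j}{j!}\left(\frac u{4T}\right)^j+3\sqrt T\sum_{d=1}^j\frac{r_{j-d+1}\cdots r_j}{d!}\left(\frac u{4T}\right)^d.$$

As $r_i\le i$, the first term is at most $T4^{-j}$, and the sum is at most $\sum_d\binom jd4^{-d}\le(5/4)^j$. For $j<J$ we have $4^j\le\sqrt T$, so
$$N_{j+1}(u)\le T4^{-j}+3T(5/16)^j\le4Te^{-j}.\tag{2}$$
For $j=J$ we use $r_{J-d+1}\cdots r_J\le d!$ instead. This gives
$$N_{J+1}(u)\le T4^{-J}+3\sqrt T\sum_{d\ge1}4^{-d}\le2\sqrt T.\tag{3}$$

**Costs.** Let $j$ be the highest of the levels $1,\dots,J$ that $x$ reaches. Its group on level $i\le j$ contributes fewer than $g_i$ features, and its hits there contribute at most $g_i$. By (3), the top group contributes at most $2\sqrt T$. Also,
$$\sum_{i\le j}r_i^{-1/2}\le\sum_{i\le j}\left(i^{-1/2}+(J+1-i)^{-1/2}\right)\le4\sqrt j.$$
Therefore
$$a_T(x)\le2\sum_{i\le j}g_i+2\sqrt T\le26\sqrt{Tj}.$$

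Put $\nu=a^2/(676T)$. If $a_T(x)>a$, then $j>\nu$. So $\lfloor\nu\rfloor<J$, and $x$ reaches level $\lfloor\nu\rfloor+1$. By (2), at most $4Te^{-\lfloor\nu\rfloor}\le11\,Te^{-\nu}$ instances do so. □

### Proof of Theorem 4(1)

Fix an epoch $T$. Joins add at most $T/\varepsilon$ features in total. Each greedy step removes a violator for good, so an instance takes at most $T$ steps in the epoch. If $\varepsilon T<1$, there are at most $T^2\le T/\varepsilon$ steps altogether.

Assume now that $\varepsilon T\ge1$. There are at most $\varepsilon T+1\le2\varepsilon T$ groups, so the epoch has at most $2\varepsilon T^2$ hits.

A greedy step is taken when the key has $r>D$ violators. Its *scale* is the number $\rho\in\{D,2D,4D,\dots\}$ with $\rho<r\le2\rho$. Call the step *poor* if it removes at most $\rho^2/(8T)$ violators.

**Instances with a poor step.** At a poor step, the violators form a $\rho^2/(8T)$-flat subset of the final context of the epoch, of size greater than $\rho$. Suppose that $b$ instances take a poor step of scale $\rho$. Lemma 6 gives $b\rho\le T+b\rho/2$, that is, $b\le2T/\rho$.

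Summing over the scales, at most $4T/D=8/\varepsilon$ instances take any poor step. Together they take at most $8T/\varepsilon$ steps.

**All other instances.** Each of their steps removes more than $\rho^2/(8T)\ge r^2/(32T)$ violators. Give a key with $r$ violators the potential
$$\psi(r)=\int_0^r\frac{32T}{\max\{u,D\}^2}\,du,\qquad0\le\psi(r)\le\frac{64T}D=\frac{128}\varepsilon.$$
Each of these steps lowers $\psi$ by at least 1, because the integrand is at least $32T/r^2$ on $[0,r]$. Joins do not raise $\psi$. A hit raises it by at most $32T/D^2=128/(\varepsilon^2T)$. So these instances take at most
$$\frac{128T}\varepsilon+2\varepsilon T^2\cdot\frac{128}{\varepsilon^2T}=\frac{384T}\varepsilon$$
steps in total.

The epoch therefore adds at most $393T/\varepsilon$ features. The values $T$ of the epochs begun by time $m$ sum to less than $4m$, so the average length is $O(1/\varepsilon)$. □

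### Proof of Theorem 4(2)

Choose a prime $q$ with $1/(8\varepsilon)<q\le1/(4\varepsilon)$, and any $d\ge2$. The features are the points of $\mathbb F_q^d$. The context consists of the $q^d$ unit vectors, which are denied, and the indicator vectors of all affine hyperplanes, which are approved.

Put $r=(q^d-1)/(q-1)$. There are $qr$ hyperplanes, and $q^d\le qr\le2q^d$. So the context has size $m\le2qr$, and at least a third of it consists of unit vectors.

Each point lies on $r$ hyperplanes, and any two points lie together on fewer than $r/q$. Consider the unit vector of a point $i$ and the $r$ hyperplanes through $i$. Feature $i$ distinguishes it from none of them, and any other feature distinguishes it from fewer than $r/q$ of them. So a set of at most $q/2$ features leaves more than $r/2\ge m/(4q)\ge\varepsilon m$ violators.

Every unit vector thus needs more than $q/2$ features, and the average length is at least $q/6\ge1/(48\varepsilon)$. □
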